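# Bucklin Voting Resists Twenty Types of Control, with Tight Exponential Bounds under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdélyi, Piras, and Rothe showed in 2010 that Bucklin voting resists 18 of the 22 standard types of electoral control and is vulnerable to two. Later work added a nineteenth resistance and left one case open: destructive control by partition of voters in the model "ties promote." We prove that this problem is NP-complete, which completes the classification. Our reduction treats all six hard types of voter control at once. It also gives NP-completeness when the two districts must differ in size by at most one, and when more districts are allowed. We then show that, assuming the Strong Exponential Time Hypothesis (SETH), exhaustive search has the best possible exponential base for each of the 20 hard types. None of them can be solved in time $O^*((2-\varepsilon)^\nu)$ for any $\varepsilon>0$, where $\nu$ is the total number of candidates for candidate control and the total number of voters for voter control.

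## 1 Introduction

Bartholdi, Tovey, and Trick [BTT92] asked how hard it is for the organizer of an election, called the chair, to make a chosen candidate win by adding, deleting, or partitioning candidates or voters. Hemaspaandra, Hemaspaandra, and Rothe [HHR07] added the destructive goal of keeping a candidate from winning, along with two rules for ties in subelections, "ties eliminate" (TE) and "ties promote" (TP). With a variant due to Faliszewski et al. [FHHR09], this gives 22 standard control types. A voting system resists a type if such control is possible but the chair's decision problem is NP-hard.

Erdélyi, Piras, and Rothe [EPR10] proved that Bucklin voting resists all 14 types of candidate control and all four constructive types of voter control. They also showed that destructive control by adding voters and by deleting voters is in P. They left open destructive control by partition of voters, in both TE and TP. The TE case was subsequently proved NP-hard; see [EPR11] and the comprehensive treatment by Erdélyi, Fellows, Rothe, and Schend [EFRS15]. The latter paper also proves W[2]-hardness for several addition and deletion problems, and it establishes 20 resistances for fallback voting, a generalization of Bucklin voting. Menton [Men13] obtained 20 resistances for normalized range voting. For Bucklin voting, the TP case is left open in [EFRS15] and, to our knowledge, has remained open since.

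We settle this case. As in the TE proof of [EFRS15], the despised candidate $c$ always reaches the final round, so the chair has to promote a particular rival $w$. Two further difficulties arise in model TP. A tie is enough to promote $w$, and ties can also promote large sets of other candidates, whose joint presence might defeat $c$. We construct elections in which $w$ cannot even tie for first place in a nonempty district unless that district encodes a hitting set, and in which $c$ wins against every set of candidates that omits $w$. These properties do not depend on the number of districts. They also let us treat equipartition and multipartition of voters, two models proposed by Erdélyi, Hemaspaandra, and Hemaspaandra [EHH14].

NP-hardness leaves room for attacks that are far faster than trying all subsets of the voters or candidates. Our second result shows that, under SETH, the base 2 of this search cannot be lowered for any of the 20 hard types. Bounds of this kind have been derived for some control problems in other voting systems by Yang [Yan23, Yan25]. Ours rest on the lower bound for Hitting Set of Cygan et al. [CDL+16]. For 13 types of candidate control they follow directly from the reductions in [EPR10]. For the other seven types we give new reductions that use barely more than one candidate, or one voter, per element.

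Section 2 gives the definitions. Section 3 states and proves the results, and Section 4 lists some remaining questions. The results we use from other papers are stated in the appendix.

## 2 Preliminaries

### 2.1 Elections and Voting Systems

An *election* $(C,V)$ consists of a finite candidate set $C$ and a list $V$ of votes, each a linear order on $C$. We write votes with the most preferred candidate on the left. A set inside a vote stands for its members in a fixed order. For $C'\subseteq C$, the election $(C',V)$ is obtained by restricting each vote to $C'$.

The *level $i$ score* of a candidate is the number of votes that have this candidate in one of their first $i$ positions. The candidate has a *majority on level $i$* if this score exceeds $\|V\|/2$. In *Bucklin voting*, the election is *decided* on the least level on which some candidate has a majority, and the *winners* are the candidates with the highest score on that level. Scores do not decrease with the level. Hence a candidate who is the only one with a majority on some level is the unique winner.

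If $V$ is empty, one may declare either nobody or everybody a winner. Our proofs work under both conventions.

In *fallback voting* [BS09], voters rank only the candidates they approve of. We need only the fact that it coincides with Bucklin voting when all voters approve of all candidates.

### 2.2 Types of Electoral Control

Each control problem has a distinguished candidate. In the *constructive* version the chair wants this candidate to be the unique winner, and in the *destructive* version the chair wants to prevent that. This is the *unique-winner model*, which we use unless stated otherwise. The *nonunique-winner model* replaces "the unique winner" by "a winner."

The problem left open in earlier work is the following.

**Name:** Destructive Control by Partition of Voters in TP.
**Instance:** An election $(C,V)$ and a candidate $c\in C$.
**Question:** Is there a partition $(V_1,V_2)$ of $V$ such that $c$ is not the unique winner of the final round $(W_1\cup W_2,V)$, where $W_i$ is the set of winners of $(C,V_i)$?

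We call the parts $V_i$ *districts*. In model TE, the set $W_i$ is replaced by $\emptyset$ unless it is a singleton. There are two more voter control actions:

- *Adding voters:* the chair adds at most $k$ voters from a given list of unregistered voters.
- *Deleting voters:* the chair deletes at most $k$ voters.

The limit $k$ is part of the input. With both goals, this makes eight types of voter control. The 14 types of candidate control come from the following actions:

- *Adding candidates (limited or unlimited):* the chair adds at most $k$, or arbitrarily many, candidates from a given set of spoilers.
- *Deleting candidates:* the chair deletes at most $k$ candidates other than the distinguished one.
- *Partition of candidates (TE or TP):* the chair partitions $C$ into $C_1$ and $C_2$. The winners of $(C_1,V)$ that survive the tie-handling rule meet all of $C_2$ in the final round.
- *Run-off partition of candidates (TE or TP):* the same, except that the surviving winners of $(C_1,V)$ meet the surviving winners of $(C_2,V)$.

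We also consider two variants of partition of voters, based on [EHH14]. In an *equipartition*, the two districts differ in size by at most one. In a *multipartition* with bound $r$, the chair forms at most $r$ districts, and the surviving winners of all districts enter the final round.

### 2.3 Susceptibility, Resistance, Vulnerability, and Exponential Time

A voting system is *susceptible* to a control type if, on some instance, the chair's goal does not hold initially but can be achieved by that type of control. A susceptible system is *vulnerable* if the decision problem is in P, and *resistant* if it is NP-hard.

For a candidate control instance, let $\nu$ be the total number of candidates, including spoilers. For a voter control instance, let $\nu$ be the total number of voters, including unregistered ones. The notation $O^*$ hides factors polynomial in the input length. For Bucklin voting, all 22 problems are in NP, and exhaustive search solves each in time $O^*(2^\nu)$.

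All our reductions start from the following problem.

**Name:** Hitting Set.
**Instance:** A set $B=\{b_1,\dots,b_m\}$, a nonempty collection $\mathcal S$ of nonempty subsets of $B$ (repetitions allowed), and an integer $k$ with $1\le k\le m$.
**Question:** Is there a set $B'\subseteq B$ with $\|B'\|\le k$ that intersects every member of $\mathcal S$?

In $q$-Hitting Set, all members of $\mathcal S$ have at most $q$ elements. For $q\ge2$ this problem contains Vertex Cover and is NP-complete [GJ79]. An element is *unused* if it lies in no member of $\mathcal S$. Adding unused elements does not change the answer. Neither does adding a *forced* element, by which we mean adding a new element $b$ to $B$, adding $\{b\}$ to $\mathcal S$, and increasing $k$ by one.

We say that a control problem *dominates Hitting Set* if the following holds for all reals $1<\alpha<\beta$: if the control problem can be solved in time $O^*(\alpha^\nu)$, then for every fixed $q\ge 2$, $q$-Hitting Set can be solved in time $O^*(\beta^m)$.

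SETH [IP01] asserts that for every $\beta<2$ there is a $q$ such that $q$-SAT with $n$ variables cannot be solved in time $O^*(\beta^n)$. By Theorem A.3, SETH rules out time $O^*(\alpha^\nu)$ with $\alpha<2$ for every problem that dominates Hitting Set.

## 3 Results

### 3.1 Overview

Our main theorem is compared with earlier work in Table 1.

**Theorem 3.1.**

1. *Bucklin voting is vulnerable to destructive control by adding voters and by deleting voters. It is resistant to the other 20 standard control types, and these 20 problems are NP-complete.*
2. *Each of these 20 problems dominates Hitting Set. In particular, assuming SETH, none can be solved in time $O^*(\alpha^\nu)$ for any $\alpha<2$.*

| Control type | [EPR10] | [EFRS15] | This paper |
|---|---|---|---|
| All 14 types of candidate control | R | R | R, **T** |
| Constructive, adding or deleting voters | R | R | R, **T** |
| Destructive, adding or deleting voters | V | V | V |
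| Constructive, partition of voters, TE or TP | R | R | R, **T** |
| Destructive, partition of voters, TE | S | R | R, **T** |
| Destructive, partition of voters, TP | S | S | **R**, **T** |

*Table 1: Control in Bucklin voting. S = susceptible, complexity open; R = resistant; V = vulnerable; T = the base in $O^*(2^\nu)$ is optimal under SETH. Boldface marks what is added here.*

The two vulnerabilities are known (Theorem A.1). The remaining claims follow from Theorems 3.3 and 3.6 below. Regarding a Bucklin election as a fallback election does not change $\nu$, so we also obtain the following.

**Corollary 3.2.** *The second part of Theorem 3.1 holds for the same 20 control types in fallback voting.*

### 3.2 Susceptibility

Bucklin voting is susceptible to all 22 types by Theorem A.1. Each resistance claim below therefore requires only a proof of NP-hardness.

### 3.3 Candidate Control

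**Theorem 3.3.** *For Bucklin voting, each of the 14 candidate control problems is NP-hard and dominates Hitting Set.*

NP-hardness is due to [EPR10]. In all but one case, the reductions given there are already economical enough.

**Lemma 3.4.** *The 13 candidate control problems other than constructive control by deleting candidates are NP-hard and dominate Hitting Set.*

**Proof.** A Hitting Set instance with $k=m$ is a yes-instance. Otherwise, repeat a member of $\mathcal S$ until there are more than $m$ sets. Theorem A.2 then gives an equivalent control instance with $\nu=m+3$. ∎

For the remaining case, the reduction in [EPR10, Lemma 3.13] adds separate padding candidates for each set, which is too many for our purpose. We keep its idea that deleting a hitting set moves $w$ forward in one vote per set, but use only $3q$ extra candidates in total.

**Lemma 3.5.** *Constructive control by deleting candidates is NP-hard and dominates Hitting Set.*

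**Proof.** Fix $q\ge2$, and let $(B,\mathcal S,k)$ be an instance of $q$-Hitting Set with $m$ elements. Add $q$ unused elements to $B$. Let $\mathcal T$ consist of all $q$-element subsets of $B$ that contain a member of $\mathcal S$, and let $t=\|\mathcal T\|$. Since $q$ is fixed, $\mathcal T$ can be computed in polynomial time.

A set $B'\subseteq B$ of size at most $k$ hits $\mathcal T$ if and only if it hits $\mathcal S$. Indeed, $\|B-B'\|\ge q$, so any member of $\mathcal S$ missed by $B'$ extends to a member of $\mathcal T$ missed by $B'$. The other direction is immediate.

Let $C=B\cup D\cup E\cup\{w\}$ with new candidates $w$, $D$, and $E$, where $\|D\|=q$ and $\|E\|=q-1$. Thus $\|C\|=m+3q$. There are $2t+3$ voters, so a majority requires $t+2$ points.

| # | For each | Number of voters | Ranking |
|---|---|---|---|
| 1 | $T\in\mathcal T$ | $1$ | $T\ \ w\ \ E\ \ D\ \ (B-T)$ |
| 2 | | $2$ | $w\ \ E\ \ D\ \ B$ |
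| 3 | | $t+1$ | $D\ \ B\ \ E\ \ w$ |

We show that $\mathcal T$ has a hitting set of size at most $k$ exactly when the chair can make $w$ the unique winner with at most $k$ deletions.

*From left to right:* Delete such a hitting set. Then $w$ has level $q$ score $t+2$. On that level, candidates in $B$ have at most $t$ points and candidates in $D$ have $t+1$. Up to level $q$, a candidate $e\in E$ scores only in groups 1 and 2, where $w$ precedes $e$. So if $e$ has a majority on a level $i\le q$, then $w$ has one on level $i-1$. Hence $w$ is the unique winner.

*From right to left:* Suppose $w$ wins after a set $Z$ of at most $k\le m$ candidates is deleted. At least $3q>q+1$ candidates remain, and $w$ is last in group 3. So $w$ has level $q+1$ score at most $t+2$.

Let $g$ be the first candidate in the order $D\ B$ that is not in $Z$. Then $g$ is first in group 3 and among the first $q+1$ candidates in group 2. Its level $q+1$ score is therefore at least $t+3$. Thus $w$ must win on a level at most $q$, which requires $w$ to be among the first $q$ candidates in every vote of group 1. It follows that $Z\cap B$ hits $\mathcal T$.

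Since $\nu=m+3q$, both claims follow. ∎

### 3.4 Voter Control

**Theorem 3.6.** *For Bucklin voting, the following six problems are NP-hard and dominate Hitting Set, in both winner models: constructive control by adding voters, constructive control by deleting voters, and constructive and destructive control by partition of voters in TE and in TP.*

For the partition problems we prove NP-hardness in a stronger form.

**Theorem 3.7.** *From a Hitting Set instance one can compute in polynomial time a Bucklin election $(C,V)$ and two candidates $c,w\in C$ such that $c$ is the unique winner of $(C,V)$ and the following hold in both TE and TP.*

1. *For a yes-instance, some equipartition of $V$ makes $w$ the unique winner of the final round.*
2. *For a no-instance, $c$ is the unique winner of the final round for every partition of $V$ into any number of districts.*

**Corollary 3.8.** *For Bucklin voting, constructive and destructive control by equipartition of voters and by multipartition of voters are NP-complete, in TE and TP and in both winner models. The bound $r\ge2$ on the number of districts may be fixed, part of the input, or absent.*

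The reduction has two steps, linked by the following notion. Let $\mathcal R$ be a collection of subsets of a finite set $Y$. A set $U\subseteq Y$ is *light* if it is nonempty and
$$\|U\cap R\|\le \|U\|/2\qquad\text{for all }R\in\mathcal R.$$
We first build an election in which the chair needs a light set. We then encode hitting sets as light sets.

**Construction 3.9.** Let $n\ge3$. We are given a set $Y$ with $2n-2$ elements, a collection $\mathcal R=\{R_1,\dots,R_t\}$ of subsets of $Y$, and a set $X\subseteq Y$ with $n-2$ elements. Put $A=Y-X$, so that $\|A\|=n$. Fix a two-element set $A_0\subseteq A$, and let $L=t+8$.

The candidates are $c$, $w$, $z$, the *blockers* $r_1,\dots,r_t$, and a set of *padding candidates*. Each occurrence of $*$ in each vote denotes a new padding candidate, which *belongs to* that vote. For $y\in Y$, let $P_y$ be the sequence of length $t$ whose $j$th entry is $r_j$ if $y\in R_j$ and is $*$ otherwise.

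The list $V$ has one voter for each $y\in Y$, whom we identify with $y$, and three further voters. The first $L+1$ positions of their votes are as follows.

| # | Voters | Number | Positions $1,\dots,7$ | Positions $8,\dots,L-1$ | Positions $L,L+1$ |
|---|---|---|---|---|---|
| 1 | $y\in A-A_0$ | $n-2$ | $c\ {*}\ {*}\ {*}\ {*}\ {*}\ z$ | $P_y$ | ${*}\ {*}$ |
| 2 | $y\in A_0$ | $2$ | $c\ {*}\ {*}\ {*}\ {*}\ {*}\ {*}$ | $P_y$ | ${*}\ {*}$ |
| 3 | $y\in X$ | $n-2$ | ${*}\ {*}\ {*}\ {*}\ {*}\ {*}\ {*}$ | $P_y$ | $w\ c$ |
| 4 | | $2$ | $z\ w\ c\ {*}\ {*}\ {*}\ {*}$ | $r_1\cdots r_t$ | ${*}\ {*}$ |
| 5 | | $1$ | ${*}\ {*}\ {*}\ z\ w\ c\ {*}$ | $r_1\cdots r_t$ | ${*}\ {*}$ |

Each vote continues with all remaining candidates in an arbitrary order, subject to one condition: **in groups 2 and 3, candidate $z$ is ranked last.**

The election has polynomial size and $\|V\|=2n+1=\|Y\|+3$ voters. In any district, a padding candidate has level $L+1$ score at most one.

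The first lemma shows that the chair cannot keep $c$ out of the final round.

**Lemma 3.10.** *For every partition of $V$ into any number of districts, $c$ is the unique winner of some district. In particular, $c$ is the unique winner of $(C,V)$.*

**Proof.** Suppose $c$ is the unique winner of no district. For a district $U$, put $a=\|U\cap A\|$ and $\delta(U)=\|U\|-2a$. If $\delta(U)<0$, then $c$ has a majority on level 1 in $U$ and wins uniquely. So all values $\delta(U)$ are nonnegative. Their sum is $(2n+1)-2n=1$. Hence one district has $\delta(U)=1$ and all others have $\delta(U)=0$.

Suppose a district with $\delta(U)=0$ contains a voter of group 4 or 5. It has $2a\ge2$ voters, and $c$ has level 6 score at least $a+1$. On that level, $w$ and $z$ receive no points from $A$, so each has at most $a$ points. Each padding candidate has at most $1\le a$ points, and the blockers have none. So $c$ wins uniquely, a contradiction.

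All three voters of groups 4 and 5 therefore lie in the district with $\delta(U)=1$. This district has $2a+1$ voters, of whom $a+1$ are outside $A$. Thus $a\ge2$. On level 3, candidate $c$ has $a+2$ points and every other candidate has at most $2\le a$. Again $c$ wins uniquely, a contradiction. ∎

The second lemma shows that promoting candidates other than $w$ does not help.

**Lemma 3.11.** *Candidate $w$ is the unique winner of $(\{c,w\},V)$. If $c\in C'\subseteq C-\{w\}$, then $c$ is the unique winner of $(C',V)$.*

**Proof.** A majority in $V$ requires $n+1$ points. The $n+1$ voters in groups 3, 4, and 5 prefer $w$ to $c$, which proves the first claim. For the second claim, consider three cases. All positions refer to the votes restricted to $C'$.

*Case 1: $z\notin C'$.* Then $c$ is first in the $n+2$ votes of groups 1, 2, and 4.

*Case 2: $C'=\{c,z\}$.* Then $c$ is first in the $2n-2\ge n+1$ votes of groups 1, 2, and 3.

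*Case 3: $z\in C'$ and $\|C'\|\ge3$.* Candidate $z$ can be first only in groups 4 and 5, which have $3\le n$ voters. A candidate outside $\{c,z\}$ can be first only in groups 3 and 5, which have $n-1$ voters. So no rival of $c$ has a majority on level 1. On level 2, the scores are as follows.

- Candidate $c$ receives at least $n+2$ points, from groups 1, 2, and 4.
- Candidate $z$ is last in the $n$ votes of groups 2 and 3, and so receives at most $n+1$ points.
- Any other candidate $g\in C'$ is behind both $c$ and $z$ in each vote of groups 1, 4, and 5, unless $g$ is a padding candidate belonging to that vote. So $g$ receives at most one point from these groups, and at most $n+1$ in total.

Thus $c$ is the unique winner, on level 1 or 2. ∎

The third lemma relates the districts that promote $w$ to light sets.

**Lemma 3.12.**

1. *If $U$ is a nonempty sublist of $V$ and $w$ is a winner of $(C,U)$, then $U\cap Y$ is light.*
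2. *If $U\subseteq Y$ is light, $\|U\|\ge2$, and $\|U\cap X\|>\|U\|/2$, then $w$ is the unique winner of $(C,U)$.*

**Proof.** For the first part, let $i$ be the level on which $(C,U)$ is decided. Every vote has $c$ among its first $L+1$ positions, so $i\le L+1$. Since $w$ first reaches a majority on level $i$, some vote in $U$ has $w$ in position exactly $i$. Hence $i\in\{2,5,L\}$.

If $i\in\{2,5\}$, every vote with $w$ among its first $i$ positions has $z$ among its first $i-1$ positions. Then $z$ has a majority on level $i-1$, which is impossible. So $i=L$, and $U$ contains a voter from $X$. In particular, $U\cap Y\ne\emptyset$.

Let $\sigma=\|U-Y\|$ be the number of voters in $U$ from groups 4 and 5. No blocker has a majority on level $L-1$, so for every $j$,
$$\|U\cap R_j\|+\sigma\le\frac{\|U\cap Y\|+\sigma}{2}.$$
This gives $\|U\cap R_j\|\le\|U\cap Y\|/2$, as required.

For the second part, consider level $L$. Candidate $w$ has $\|U\cap X\|>\|U\|/2$ points. Each of $c$ and $z$ has at most $\|U\cap A\|<\|U\|/2$ points. Blocker $r_j$ has $\|U\cap R_j\|\le\|U\|/2$ points, and each padding candidate has at most $1\le\|U\|/2$. So only $w$ has a majority. ∎

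We now encode hitting sets as light sets. The case $h=1$ of the next construction suffices for NP-hardness. Large values of $h$ will keep the number of additional voters small.

**Construction 3.13.** Let $h,p\ge1$ be integers, and let $\mathcal S$ be a collection of subsets of $B$. Suppose $B$ is partitioned into *blocks* $B_1,\dots,B_{2h-1}$ so that each member of $\mathcal S$ meets at most $h$ blocks. Add a block $B_0$ of $p$ new elements, fix $f\in B_0$, and put $Y=B_0\cup B$.

A *half* is a union of exactly $h$ of the $2h$ blocks. Let $H_0=B_0\cup\dots\cup B_{h-1}$. For each $S\in\mathcal S$, choose a half $H_S$ with $S\subseteq H_S\subseteq B$. The collection $\mathcal R$ consists of:

- (a) all halves;
- (b) the set $(H_0-\{f\})\cup\{y\}$, for each $y\in Y-H_0$;
- (c) the set $(H_S-S)\cup\{f\}$, for each $S\in\mathcal S$.

For fixed $h$, the construction takes polynomial time.

**Lemma 3.14.**

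1. *If $U$ is light, then $U\cap B$ is a hitting set for $\mathcal S$ of size at most $(2h-1)p$.*
2. *If $B'$ is a hitting set for $\mathcal S$ with exactly $p$ elements in each of $B_1,\dots,B_{2h-1}$, then $B_0\cup B'$ is light.*

**Proof.** Let $U$ be light. The complement of a half is a half, so by (a) each half contains exactly $\|U\|/2$ elements of $U$. For $i\ne j$, take a half that uses $B_i$ but not $B_j$, and exchange these two blocks. This shows that $\|U\cap B_i\|=\|U\cap B_j\|$. Call the common value $u$. Since $U$ is nonempty and $\|B_0\|=p$, we have $1\le u\le p$. Moreover, $\|U\|/2=hu$ and $\|U\cap B\|=(2h-1)u\le(2h-1)p$.

Choose $y\in U-H_0$. If $f\notin U$, the set in (b) for this $y$ contains $hu+1$ elements of $U$, which is too many. So $f\in U$. For each $S\in\mathcal S$, the set in (c) now gives
$$hu-\|U\cap S\|+1\le hu.$$
Hence $U$ meets $S$, which proves the first part.

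For the second part, $U=B_0\cup B'$ has $2hp$ elements, and each half contains $hp$ of them. Each set in (b) or (c) arises from a half by removing at least one element of $U$ and adding one element. So it contains at most $hp$ elements of $U$. ∎

Now apply Construction 3.9 to the output of Construction 3.13, assuming that $\|Y\|=2n-2$ for some $n\ge3$ and that a set $X\subseteq Y$ of size $n-2$ has been chosen. The resulting election $(C,V)$ has one *associated instance* for each problem in Theorem 3.6:

- For partition of voters, the distinguished candidate is $w$ in the constructive cases and $c$ in the destructive cases.
- For deleting voters, the distinguished candidate is $w$ and the limit is $\|V\|-1$.
- For adding voters, the distinguished candidate is $w$, the only registered voter is $f$, all other voters in $V$ are unregistered, and the limit is $\|V\|-1$.

Each instance has $\nu=\|B\|+p+3$.

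**Lemma 3.15.** *The following hold in TE and TP and in both winner models.*

1. *Suppose $B'$ is a hitting set with exactly $p$ elements in each of $B_1,\dots,B_{2h-1}$, and more than half of $U=B_0\cup B'$ lies in $X$. Then the partition $(U,V-U)$ makes $w$ the unique winner of the final round, and all six associated instances are yes-instances.*
2. *Suppose $\mathcal S$ has no hitting set of size at most $(2h-1)p$. Then $c$ is the unique winner of the final round for every partition of $V$ into any number of districts, and all six associated instances are no-instances.*

**Proof.** In the first case, $U$ is light by Lemma 3.14 and has $2hp\ge2$ elements. By Lemma 3.12, $w$ is the unique winner of $(C,U)$. Since $f\in U$, this settles the instances for adding and deleting voters. By Lemma 3.10, $c$ is the unique winner of $(C,V-U)$. The final round is thus $(\{c,w\},V)$ under either tie-handling rule, and $w$ wins it uniquely by Lemma 3.11.

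In the second case, there is no light set by Lemma 3.14. By Lemma 3.12, $w$ is not a winner for any nonempty sublist of $V$. This settles the instances for adding and deleting voters, since both always leave at least one voter.

Now take any partition of $V$. Candidate $c$ is promoted by Lemma 3.10. If $w$ is not promoted, then $c$ wins the final round uniquely by Lemma 3.11. Candidate $w$ can be promoted only from an empty district, in model TP, under the convention that everybody wins there. In that case the final round is $(C,V)$, which $c$ wins uniquely by Lemma 3.10. ∎

It remains to choose the blocks and the set $X$.

**Proof of Theorem 3.7.** Let $(B,\mathcal S,k)$ be a Hitting Set instance with $m$ elements. Add $m+2$ forced elements, so that the size bound becomes $p=k+m+2\ge4$. There are now $2m+2\le3p-2$ elements. Add unused elements until $\|B\|=3p-2$.

Apply Construction 3.13 with $h=1$ and $B_1=B$. Then $\|Y\|=4p-2$, so $n=2p$. Since $n-2\ge p+1$, we can choose a set $X$ of size $n-2$ that contains $B_0$ and one forced element. Construction 3.9 gives an election with $4p+1$ voters, whose unique winner is $c$ by Lemma 3.10.

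For a yes-instance, extend a hitting set to one of size exactly $p$, and call it $B'$. It contains every forced element. So $U=B_0\cup B'$ has $2p$ elements, at least $p+1$ of which lie in $X$. The first part of Lemma 3.15 applies, and the two districts have $2p$ and $2p+1$ voters. For a no-instance, the second part of Lemma 3.15 applies. ∎

Corollary 3.8 follows, since each of its variants permits every equipartition and each is in NP.

**Proof of Theorem 3.6.** By Lemma 3.15, the six instances associated with the election just constructed are equivalent to the given Hitting Set instance. This proves NP-hardness under polynomial-time many-one reductions.

Now suppose one of the six problems can be solved in time $O^*(\alpha^\nu)$. Fix $\beta>\alpha>1$ and $q\ge2$. Choose a constant $h\ge q$ such that $s=2h-1$ satisfies $\alpha^{1+1/s}\le\beta$.

Take an instance of $q$-Hitting Set. Add fewer than $s$ forced elements so that the size bound $k$ is divisible by $s$, and put $p=k/s$. Then add $2s+1$ or $2s+2$ unused elements so that $m+p$ is even, where $m$ now denotes the new number of elements. Only a constant number of elements have been added, and
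$$m>k+2s.\tag{1}$$
Put
$$n=\frac{m+p}{2}+1\qquad\text{and}\qquad \ell=\frac{m-p}{2}-1.$$
Then $n\ge3$, $1\le\ell<m$, and $p+\ell=n-2$.

The algorithm tries all combinations of the following two choices:

- a division of the sequence $b_1,\dots,b_m$ into $s$ nonempty intervals $B_1,\dots,B_s$;
- one of the $m$ cyclic intervals $I$ of length $\ell$ in this sequence.

There are at most $m^s$ combinations. Every member of $\mathcal S$ meets at most $q\le h$ blocks, so Construction 3.13 applies, and it gives $\|Y\|=2n-2$. For each combination, the algorithm applies Construction 3.9 with $X=B_0\cup I$ and solves the associated instance of the control problem. It accepts if at least one of these is a yes-instance.

We claim that $\mathcal S$ has a hitting set of size at most $k$ exactly when the algorithm accepts.

*From left to right:* Take a hitting set $B'$ of size exactly $k=sp$. Some division into intervals puts exactly $p$ elements of $B'$ in each block. Each element of $B$ lies in exactly $\ell$ of the $m$ cyclic intervals. By averaging, some $I$ satisfies
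$$\|B'\cap I\|\ \ge\ \frac{k\ell}{m}\ =\ \frac k2-\frac{k(p+2)}{2m}\ >\ \frac{k-p}{2},$$
where the last step uses $k(p+2)=p(k+2s)<pm$, by (1). For $U=B_0\cup B'$ we obtain
$$\|U\cap X\|=p+\|B'\cap I\|>\frac{k+p}{2}=\frac{\|U\|}{2}.$$
By the first part of Lemma 3.15, the algorithm accepts.

*From right to left:* If there is no hitting set of size at most $k=(2h-1)p$, then every instance tried is a no-instance by the second part of Lemma 3.15.

Each of the polynomially many instances has polynomial size and
$$\nu=m+p+3\le(1+1/s)\,m+3$$
voters. The total running time is $O^*(\alpha^{(1+1/s)m})$, which is $O^*(\beta^m)$. The added elements affect this bound only by a constant factor. ∎

This completes the proof of Theorem 3.1.

## 4 Conclusions and Open Questions

All 22 standard control problems for Bucklin voting are now classified: 20 are NP-complete and two are in P. Bucklin voting thus has the same resistances and vulnerabilities as fallback voting, so none of the resistances of fallback voting requires approval information. Assuming SETH, the base 2 of exhaustive search is optimal for each of the 20 hard problems in both systems.

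These are worst-case results, and the elections of Construction 3.9 have many more candidates than voters. Two questions remain. Does voter control admit a base below 2 when the number of candidates is at most a fixed multiple of the number of voters? Does partition of voters stay hard for structured electorates, such as single-peaked ones?

## References

[BS09] S. Brams and R. Sanver. Voting systems that combine approval and preference. In *The Mathematics of Preference, Choice and Order*, pages 215–237. Springer, 2009.

[BTT92] J. Bartholdi III, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling*, 16(8/9):27–40, 1992.

[CDL+16] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), Article 41, 2016.

[EFRS15] G. Erdélyi, M. Fellows, J. Rothe, and L. Schend. Control complexity in Bucklin and fallback voting: A theoretical analysis. *Journal of Computer and System Sciences*, 81(4):632–660, 2015. Preprint: arXiv:1103.2230.

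[EHH14] G. Erdélyi, E. Hemaspaandra, and L. Hemaspaandra. More natural models of electoral control by partition. arXiv:1410.2652, 2014.

[EPR10] G. Erdélyi, L. Piras, and J. Rothe. Bucklin voting is broadly resistant to control. arXiv:1005.4115, 2010.

[EPR11] G. Erdélyi, L. Piras, and J. Rothe. The complexity of voter partition in Bucklin and fallback voting: Solving three open problems. In *Proceedings of AAMAS*, 2011.

[FHHR09] P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Llull and Copeland voting computationally resist bribery and constructive control. *Journal of Artificial Intelligence Research*, 35:275–341, 2009.

[GJ79] M. Garey and D. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[HHR07] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence*, 171(5–6):255–285, 2007.

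[IP01] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[Men13] C. Menton. Normalized range voting broadly resists control. *Theory of Computing Systems*, 53(4):507–531, 2013.

[Yan23] Y. Yang. On the complexity of the two-stage majoritarian rule. arXiv:2301.04009, 2023.

[Yan25] Y. Yang. On the parameterized complexity of controlling amendment and successive winners. arXiv:2501.00860, 2025.

## A Results of [EPR10] and [CDL+16] Used in This Paper

Theorems A.1 and A.2 concern the unique-winner model.

**Theorem A.1** ([EPR10, Lemmas 3.4, 3.5, and 3.17]; see also [EFRS15]). *Bucklin voting is susceptible to all 22 standard control types. Its destructive control problems for adding voters and for deleting voters are in P.*

**Theorem A.2** ([EPR10, Construction 3.8 and Lemmas 3.9–3.12]). *Fix any of the 13 candidate control types other than constructive control by deleting candidates. Given a Hitting Set instance with $m$ elements, more than $m$ sets, and $1\le k<m$, one can compute in polynomial time an equivalent Bucklin control instance of that type with exactly $m+3$ candidates, including spoilers.*

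**Theorem A.3** ([CDL+16]). *If SETH holds, then for every $\beta<2$ there is a $q$ such that $q$-Hitting Set with $m$ elements cannot be solved in time $O^*(\beta^m)$.*
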